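# Dynamic Optimization Flow Control with Delays: Global Convergence of Discrete-Time REM

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Random exponential marking (REM) adds a multiple of the backlog to the link price update, so as to maximize aggregate utility and clear all buffers. We prove that it does both in discrete time, on every network and from every initial state, when the utilities are strongly concave, the minimum rates are strictly feasible, and the step size is small enough. For backlog weights in (0, a], a ≤ 1, and heterogeneous time-varying delays of at most d slots, it suffices that the Low–Lapsley normalized step size be at most c₀/((d+1)(1+ad)), where c₀ is an absolute constant. A construction with time-varying delays and some bufferless links shows that this bound is tight up to a constant factor for all a and d. Without delays and for a ≤ 1/2, the threshold is exactly 2.**

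## I. Introduction

In optimization based flow control, links set prices and sources respond to the total price of their routes, with the aim of maximizing aggregate utility [1], [2]. The basic algorithm of Low and Lapsley [2] achieves this aim, but it can leave large standing queues. REM [3] addresses the problem by adding a multiple of the backlog to the price update.

Imer and Başar [4] gave this modification an optimal control interpretation. They considered an infinite-horizon problem that rewards utility and penalizes buffer occupancy, and found that its optimal policy is centralized. Applying the basic algorithm to the program that defines this policy gave REM with backlog weight one. They left open whether the algorithm converges, and listed delays and asynchronous updates as further questions.

The closest earlier results are the following. Yin and Low [5] proved convergence of discrete-time REM at a single link. Paganini [6] proved global stability for networks in continuous time without delay. With delays, local stability conditions are available; see [7] and its references. The global results for asynchronous networks in [2], [8] concern updates without a backlog term. To our knowledge, global convergence of discrete-time REM in general networks has not been established.

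There is a reason to doubt it. Take one link and one source, with backlog weight $a$, constant delay $d$ and loop gain $\varepsilon$. While the buffer is neither empty nor full, the linearized dynamics have the characteristic equation

$$\zeta^d(\zeta-1)^2+\varepsilon(\zeta-1+a)=0 .$$

Two of its roots satisfy $|\zeta|^2=1+\varepsilon\,(a(d+1)-1)+o(\varepsilon)$. The algorithm of [4] is thus undamped in this regime, and one slot of delay makes it unstable for all small step sizes. Any proof of convergence must use the fact that buffers become empty.

In this paper, we show that this effect always prevails, under a step size condition that involves the topology only through the longest route and the most heavily shared link. The key observation is that the rate of a source can rise only when falling prices on its route outweigh the rising ones. A covering argument turns this into an inequality with no dependence on the size of the network. We also show that the condition has the right order in the worst case. For a fixed backlog weight, the largest step size that is safe for all networks and all time-varying delays is of order $1/d^2$.

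Section II describes the model, and Section III proves convergence. Section IV gives the matching counterexample, the exact threshold for small weights without delay, and the implication for the dynamic problem of [4]. Section V concludes.

## II. The Flow Control Problem and the Algorithm

A finite set $\mathcal L$ of links, with capacities $c_l$ and buffer sizes $B_l\in[0,\infty]$, is shared by a finite set $\mathcal S$ of sources. Source $s$ uses the links in $\mathcal L_s$, and link $l$ carries the sources in $\mathcal S_l$. Let $R$ be the link–source incidence matrix, $\bar L=\max_s|\mathcal L_s|$ and $\bar S=\max_l|\mathcal S_l|$. The spectral norm of $R$ is at most $\sqrt{\bar L\bar S}$.

Source $s$ has a rate $x_s\in[m_s,M_s]$, where $0\le m_s\le M_s<\infty$, and a utility $U_s(x_s)$. We assume throughout:

**(A1)** $U_s$ is continuous and increasing, and $U_s(x)+x^2/(2\rho)$ is concave, for a common $\rho>0$.

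**(A2)** $\sum_{s\in\mathcal S_l}m_s<c_l$ for every link $l$.

Let $x^*$ be the unique maximizer of $\sum_sU_s(x_s)$ subject to $Rx\le c$ and the rate bounds. The demand $X_s(q)$ is the maximizer of $U_s(x)-qx$ over $[m_s,M_s]$. It is nonincreasing and $\rho$-Lipschitz. The dual function

$$D(p)=\sum_s\max_{m_s\le x\le M_s}\{U_s(x)-x\,(R^Tp)_s\}+c\cdot p$$

is convex, and its gradient $c-RX(R^Tp)$ is $\rho\bar L\bar S$-Lipschitz. Every minimizer $p$ of $D$ over $p\ge0$ satisfies $X(R^Tp)=x^*$. Since $D(p)\ge\sum_sU_s(m_s)+p\cdot(c-Rm)$, the function $D$ is bounded below on $p\ge0$ and has bounded sublevel sets there.

Write $[\,\cdot\,]_0^B$ for projection onto $[0,B]$, and $y^\pm=\max\{\pm y,0\}$. With step size $\gamma>0$ and backlog weights $0<a_l\le a\le1$, REM is

$$x_s(t)=X_s\Big(\sum_{l\in\mathcal L_s}p_l(t-d^{\,b}_{ls}(t))\Big),\tag{1}$$

$$g_l(t)=\sum_{s\in\mathcal S_l}x_s(t-d^{\,f}_{ls}(t))-c_l,\tag{2}$$

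$$b_l(t+1)=[\,b_l(t)+g_l(t)\,]_0^{B_l},\tag{3}$$

$$p_l(t+1)=\big(p_l(t)+\gamma\,(a_lb_l(t)+g_l(t))\big)^+ .\tag{4}$$

The backward and forward delays are arbitrary integer sequences with values in $[0,d^{\,b}]$ and $[0,d^{\,f}]$, and $d=d^{\,b}+d^{\,f}$. The initial backlogs and the nonnegative initial price history are arbitrary.

This model allows sources to refresh their rates, and links to advertise their prices, asynchronously. Each link updates its internal price in every slot. Equation (16) of [4] is the case $a_l=1$, $d=0$.

We say that REM *converges* if $x(t)\to x^*$, $b(t)\to0$, and $p(t)$ is bounded with all its limit points minimizing $D$ over $p\ge0$. We set

$$\varepsilon=\gamma\rho\bar L\bar S,\qquad k=d+1,\qquad A=\operatorname{diag}(a_l).$$

The condition of [2] for the basic algorithm without delay is $\varepsilon<2$.

## III. The Energy Balance and Global Convergence

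Fix a trajectory. Since only its tail matters, we move the time origin forward so that (1)–(4) hold at the finitely many negative times used below. Write $\Delta y(t)=y(t+1)-y(t)$, and define

$$r_l=a_lb_l+g_l^+,\qquad f_l=\min\{g_l^-,\ a_lb_l+p_l/\gamma\},\qquad \hat g=g^+-f .$$

Then $r,f\ge0$, and

$$\Delta p/\gamma=r-f=Ab+\hat g .\tag{5}$$

The definition of $\hat g$ and the projection in (3) give

$$\hat g_l^{\,2}\le g_l\hat g_l,\qquad (\Delta b_l)^2\le g_l\Delta b_l\le g_l^2,\qquad \big(g_l(t)-\Delta b_l(t)\big)\,b_l(t+1)\ge0 .\tag{6}$$

We use the energy

$$E(t)=D(p(t))/\gamma+\tfrac12\,b(t)\cdot Ab(t),$$

which is the Lyapunov function of the continuous-time analysis [6]. Here it need not decrease.

Given a horizon $T$, unmarked sums over $t$ run over $0\le t<T$, and $\|y\|^2=\sum_t|y(t)|^2$. Let $\beta_T=1+\max_{l,\,0\le t\le T}b_l(t)$. The constants in $O(\beta_T)$ and $O(1)$ may depend on everything except $T$. We write $Y\lesssim Y'$ if $Y\le CY'+O(\beta_T)$ with an *absolute* constant $C$.

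The sequences $g$, $f$ and $\Delta b$ are bounded. Hence, shifting the range of a sum by a fixed number of slots costs $O(\beta_T)$ whenever its terms grow at most linearly in $b$.

**Lemma 3.1 (Convergence criterion):** *If $E(T)+\kappa\|\hat g\|^2\le O(\beta_T)$ for some $\kappa>0$, then REM converges.*

*Proof:* Since $D$ is bounded below, $\max_lb_l(T)^2\le O(\beta_T)$. Applying this at the times when the running maximum is attained shows that $b$ is bounded. Thus $D(p(t))$ and $p(t)$ are bounded, and $\hat g(t)\to0$.

Suppose that $b_l(t)\ge\delta>0$ for infinitely many $t$. Note that $\Delta b_l\le g_l^+\to0$. For any $n$ and all large such $t$, the backlog is therefore at least $\delta/2$ in the preceding $n$ slots. By (5), $p_l(t)\ge\gamma n(a_l\delta/2-o(1))$. As $n$ is arbitrary, this contradicts boundedness.

Hence $b\to0$ and $\Delta p\to0$, so that $g(t)+\nabla D(p(t))\to0$. Every limit point $\bar p$ satisfies $\bar p=(\bar p-\gamma\nabla D(\bar p))^+$ and so minimizes $D$. Finally, (1) gives $x(t)\to x^*$. □

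**Lemma 3.2 (Price reserve):** *Let $\pi_l=p_l/\gamma-b_l$. If $b_l(t+1)>0$, then $\pi_l(t+1)\ge\pi_l(t)+a_lb_l(t)$. Moreover, either $\pi_l(t)\ge0$ for all large $t$, or $\sum_{t\ge0}(b_l(t)+|\hat g_l(t)|)<\infty$.*

*Proof:* If $b_l(t+1)>0$, then $b_l(t+1)\le b_l(t)+g_l(t)$, and (4) gives the first claim. If $b_l(t+1)=0$, then $\pi_l(t+1)\ge0$. Thus, once nonnegative, $\pi_l$ stays nonnegative.

If $\pi_l$ is always negative, the first claim shows that $b_l$ is summable. In that case $f_l(t)\le2b_l(t)$ and $g_l^+(t)\le p_l(t+1)/\gamma<b_l(t+1)$, so $\hat g_l$ is absolutely summable too. □

Let $\xi(t)=X(R^Tp(t))$ and $h(t)=R\xi(t)-c=-\nabla D(p(t))$ be the rates and excess loads that the current prices would produce without delay. Define

$$W=\sum_tg\cdot\hat g,\qquad Z=\sum_tg\cdot A\Delta b,\qquad N=-\frac1\gamma\sum_t\Delta h\cdot\Delta p,\qquad V=N+\varepsilon W .$$

All four are nonnegative. The quantity $W$ is the dissipation, and $Z$ measures the activity of the buffers. We will see that sampling and delay inject energy of order $k(Z+\varepsilon W)$, so the main task is to show that $Z$ is a small fraction of $W$.

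For an integer $K\ge k$, let $\eta^K_l(t)$ be the diameter of the set $\{g_l(\tau),h_l(\tau):|\tau-t|\le K\}$. Let $u^\uparrow=R^Tr$ and $u^\downarrow=R^Tf$.

**Lemma 3.3 (Variation):** *We have $\|\eta^K\|^2\lesssim K^2\varepsilon V$. If $ak^2\varepsilon$ is below a suitable absolute constant, then $V\lesssim Z+\varepsilon W$.*

*Proof:* Since each $X_s$ is nonincreasing and $\rho$-Lipschitz, $\|\Delta\xi\|^2\le\gamma\rho N$. Put $\omega=R(|\Delta\xi|+\gamma\rho\,u^\downarrow)$, with the absolute value taken componentwise. As $\|f\|^2\le W$,

$$\|\Delta h\|^2\le\varepsilon N,\qquad |\Delta h_l|\le\omega_l,\qquad\|\omega\|^2\le2\varepsilon V .$$

Every rate that enters $g_l(t)$ is computed from prices $p_j(\tau)$ with $t-d\le\tau\le t$. By (5), these satisfy

$$p_j(t-d)-\gamma\sum_{i=1}^df_j(t-i)\le p_j(\tau)\le p_j(t)+\gamma\sum_{i=1}^df_j(t-i).$$

The rate of source $s$ therefore lies between $\xi_s(t)-e$ and $\xi_s(t-d)+e$, where $e=\gamma\rho\sum_{i=1}^du_s^\downarrow(t-i)$. It follows that $|g_l(t)-h_l(t)|\le\sum_{i=1}^d\omega_l(t-i)$. Hence $\eta_l^K(t)\le3\sum_{|i|\le2K}\omega_l(t+i)$, which proves the first claim.

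Next, let $y$ be any sequence with $|y_l(t)-g_l(t)|\le\eta^{2k}_l(t)$. By (6),

$$\sum_ty\cdot A\Delta b\le2Z+\tfrac a4\|\eta^{2k}\|^2\lesssim Z+ak^2\varepsilon V .\tag{7}$$

Let $N'=-\sum_t\Delta h\cdot Ab$. By (5),

$$|N-N'|\le\|\Delta h\|\,\|\hat g\|\le\sqrt{\varepsilon NW}\le V/2 .\tag{8}$$

Summation by parts gives $N'=\sum_th(t+1)\cdot A\Delta b(t)+O(\beta_T)$. Thus (7) and (8) yield

$$V/2\le N'+\varepsilon W\lesssim Z+\varepsilon W+ak^2\varepsilon V,$$

and the last term can be absorbed on the left. □

The next lemma is the central network estimate. It says that a link's load cannot grow while its price is being pushed up, except at a cost in dissipation. The proof uses the interval covering argument familiar from the Hardy–Littlewood maximal inequality.

**Lemma 3.4 (Covering):** *There are numbers $\mu_l(t)\ge0$, $0\le t<T$, such that $\sum_tr\cdot\mu\lesssim\varepsilon W$ and*

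$$g_l(t_2)-\min\{g_l(t_1),h_l(t_1)\}\le(t_2-t_1+d)\,\mu_l(t)\tag{9}$$

*whenever $0\le t_1\le t<t_2-d\le T$ and $t_2-t_1\ge2d$.*

*Proof:* For an integer interval $I$, let $I^*$ be $I$ extended by $d$ slots on each side. Define

$$\lambda_s(t)=\max_I\frac1{|I^*|}\Big(\sum_{\tau\in I^*}u_s^\downarrow(\tau)-\sum_{\tau\in I}u_s^\uparrow(\tau)\Big)^+,$$

where the maximum is over $t\in I\subseteq[0,T)$ with $|I|\ge d$, and is zero if there is no such interval. Put $\mu=\gamma\rho R\lambda$.

To prove (9), take $I=[t_1,t_2-d)$. For $\tau_1\in[t_1-d,t_1]$ and $\tau_2\in[t_2-d,t_2]$, (5) gives

$$p_j(\tau_1)-p_j(\tau_2)\le\gamma\Big(\sum_{I^*}f_j-\sum_Ir_j\Big).$$

Sum this over $j\in\mathcal L_s$, allowing $\tau_1$ and $\tau_2$ to depend on $j$. The contribution of source $s$ to $g_l(t_2)$ then exceeds its contribution to $g_l(t_1)$, or to $h_l(t_1)$, by at most $\gamma\rho|I^*|\lambda_s(t)$. Summing over $s\in\mathcal S_l$ proves (9).

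For $\theta>0$, the set $\{t:\lambda_s(t)>\theta\}$ is a union of admissible intervals $I$ satisfying

$$\sum_Iu_s^\uparrow<\sum_{I^*}(u_s^\downarrow-\theta).$$

In a minimal subcover, each point lies in at most two intervals. Since $|I|\ge d$, the relation $\tau\in I^*$ implies that one of $\tau-d,\tau,\tau+d$ is in $I$. Each point thus lies in at most six extended intervals, and

$$\sum_{t:\,\lambda_s(t)>\theta}u_s^\uparrow(t)\le6\sum_{-d\le\tau<T+d}(u_s^\downarrow(\tau)-\theta)^+ .$$

Integrating over $\theta>0$ and summing over $s$, we obtain

$$\sum_tr\cdot\mu=\gamma\rho\sum_tu^\uparrow\cdot\lambda\le3\gamma\rho\|R^Tf\|^2+O(1)\le3\varepsilon W+O(1).\qquad\square$$

We now use the nonnegativity of the backlog. Cases 2 and 3 below are one-sided discrete versions of Glaeser's inequality $(b')^2\le2b\sup|b''|$ for nonnegative functions [9]. Case 4 accounts for the buffer running empty.

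**Lemma 3.5 (Buffer activity):** *For every integer $K\ge4k$,*

$$Z\lesssim W/K+(1+aK)\,\varepsilon W+aK^2\varepsilon V .$$

*Proof:* Fix a link and omit its index, except in $a_l$. We bound $\sum_ta_lg(t)\Delta b(t)$. If $b$ is summable, this is $O(1)$. Otherwise, by Lemma 3.2, we may discard finitely many times and assume $\pi(t-K)\ge0$.

We also discard the times $t$ for which $g>0$ throughout $[0,t]$, and those for which $g<0$ throughout $[t,T]$. These form two intervals on which $b$ is monotone, so they contribute $O(\beta_T)$. The remaining times with $\Delta b(t)\ne0$ fall into four cases.

*Case 1: $|g(t)|\le2\eta^K(t)$.* The contribution is at most $4a\,\eta^K(t)^2$.

In the other cases $|g(t)|>2\eta^K(t)$, and therefore

$$g(\tau)/g(t)>1/2\qquad\text{for }|\tau-t|\le K .\tag{10}$$

*Case 2: $g(t)>0$.* Let $t_1$ be the last time in $[0,t)$ with $g(t_1)\le g(t)/2$. By (10), $n=t-t_1>K$. Applying (9) at time $t-k$ with $t_2=t$ gives $g(t)\le4n\mu(t-k)$.

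On $(t_1,t]$ the excess load is greater than $g(t)/2$. The buffer is not full at any of these times, because it is nondecreasing there and $\Delta b(t)>0$. Hence

$$b(t-k)\ge(n-k-1)\,g(t)/2\ge n\,g(t)/4 .$$

Combining the two estimates, the contribution is at most $a_lg(t)^2\le16\,r(t-k)\mu(t-k)$.

If $g(t)<0$, let $t_2$ be the first time in $(t,T]$ with $g(t_2)\ge g(t)/2$, and put $n=t_2-t>K$. By (9), $|g(t)|\le4n\mu(t)$.

*Case 3: $g(t)<0$ and $n|g(t)|\le2a_lKb(t)$.* The contribution is at most

$$a_lg(t)^2\le4a_ln|g(t)|\mu(t)\le8aK\,r(t)\mu(t).$$

*Case 4: $g(t)<0$ and $n|g(t)|>2a_lKb(t)$.* We first show that

$$\sum_{t\le\tau<t_2}f(\tau)\ge a_lKb(t).\tag{11}$$

If $f=g^-$ throughout this range, the sum is at least $n|g(t)|/2$, and (11) holds. Otherwise the price reaches zero by time $t_2$, so the sum is at least $p(t)/\gamma$. By (10), the backlog is at least $b(t)>0$ on $[t-K,t]$. Lemma 3.2 then gives $p(t)/\gamma\ge\pi(t)\ge a_lKb(t)$, and (11) holds again.

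For $\theta>0$, let $\mathcal T_\theta$ be the set of Case 4 times with $g^-(t)>\theta$. Let $I$ be a maximal interval in $[0,T)$ on which $g^->\theta/2$. If $I$ meets $\mathcal T_\theta$, let $t$ be their first common point. Then $[t,t_2)\subseteq I$, and $\Delta b\le0$ on $I$. By (11),

$$\sum_{I\cap\mathcal T_\theta}a_l|\Delta b|\le a_lb(t)\le\frac1K\sum_If .$$

Sum over $I$ and integrate over $\theta$. The total contribution of Case 4 is at most $(2/K)\sum_tfg^-$.

Adding all cases and all links, we get

$$Z\le4a\|\eta^K\|^2+(16+8aK)\sum_tr\cdot\mu+2W/K+O(\beta_T).$$

Lemmas 3.3 and 3.4 complete the proof. □

We can now prove the main result.

**Theorem 3.1:** *There is an absolute constant $c_0>0$ with the following property. Suppose that (A1)–(A2) hold, that $0<a_l\le a\le1$, and that*

$$\gamma\rho\bar L\bar S\le\frac{c_0}{(d+1)(1+ad)} .\tag{12}$$

*Then REM (1)–(4) converges for all buffer sizes, all initial conditions, and all delay sequences with $d^{\,b}+d^{\,f}\le d$.*

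*Proof:* Since $1+ad\ge\max\{1,ak\}$, condition (12) gives $k\varepsilon\le c_0$ and $ak^2\varepsilon\le c_0$. Take $c_0\le1$ small enough for Lemma 3.3. By convexity of $D$,

$$\frac{D(p(T))-D(p(0))}\gamma\le-\sum_th(t+1)\cdot\hat g(t)-\sum_th(t+1)\cdot Ab(t).\tag{13}$$

The first term on the right is at most $-W/2+\|\eta^k\|^2/2$, and $\|\eta^k\|^2\lesssim k^2\varepsilon V\le kV$. The second term equals

$$N'+\sum_t\big(g(t+2k)-h(t)\big)\cdot Ab(t)-\sum_tg(t+2k)\cdot Ab(t).\tag{14}$$

By (8), $N'\le3V/2$. By (9) with $t_1=t$ and $t_2=t+2k$, the middle term is at most $3k\sum_tr\cdot\mu+O(\beta_T)\lesssim k\varepsilon W$.

In the last term of (14), write $b(t)=b(t+2k+1)-\sum_{j=0}^{2k}\Delta b(t+j)$ and shift the sums. Up to $O(\beta_T)$, this term is

$$-\sum_tg(t)\cdot Ab(t+1)+\sum_{i=0}^{2k}\sum_tg(t+i)\cdot A\Delta b(t).$$

By (6), $g_l(t)b_l(t+1)\ge\frac12\Delta(b_l^2)(t)$, so the first part is at most $-\frac12b(T)\cdot Ab(T)+O(1)$. By (7), the second part is $\lesssim k(Z+V)$.

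Substituting into (13) and using $V\lesssim Z+\varepsilon W$, we find an absolute constant $C_1$ such that

$$E(T)+W/2\le C_1k\,(Z+\varepsilon W)+O(\beta_T).\tag{15}$$

Apply Lemma 3.5 with $K=K_0k$, where $K_0\ge4$ is an integer. Its last term is $\lesssim K_0^2c_0(Z+\varepsilon W)$. When $K_0^2c_0$ is below an absolute constant, the multiple of $Z$ can be absorbed on the left. This gives an absolute constant $C_2$ with

$$k\,(Z+\varepsilon W)\le C_2\,(1/K_0+K_0c_0)\,W+O(\beta_T).$$

Choose first $K_0$ large and then $c_0$ small, so that $C_1C_2(1/K_0+K_0c_0)\le1/4$. Then (15) becomes $E(T)+W/4\le O(\beta_T)$. Since $\|\hat g\|^2\le W$, Lemma 3.1 applies. □

## IV. Sharpness and Implications of the Result

We first show that (12) has the right order in both $a$ and $d$. The example is a ring in which an overshoot at one group of links launches an equal overshoot at the next.

**Theorem 4.1:** *There is an absolute constant $C_0$ with the following property. For every $a\in(0,1]$ and every integer $d\ge0$, there is a network satisfying (A1)–(A2), with quadratic utilities, finite buffers (some of size zero), weights $a_l=a$, and a step size satisfying*

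$$\gamma\rho\bar L\bar S\le\frac{C_0}{(d+1)(1+ad)},$$

*in which the rates fail to converge for some initial condition and some time-varying delays bounded by $d$.*

*Proof:* Set $\gamma=1$, $\kappa=e^{-15}/288$ and $\Gamma=(96/\kappa)^2$. All forward delays are zero.

Suppose first that $ad<\Gamma$. Take one bufferless link with equilibrium price $p^*>0$, and one source whose demand has slope $-2/k$ near $p^*$. Let the source read the price once every $k$ slots. A small deviation $p-p^*$ is then exactly negated every $k$ slots, and $\varepsilon=2/k\le2(1+\Gamma)/(k(1+ad))$.

Now suppose that $ad\ge\Gamma$. Choose a multiple $n$ of 6 in $[ad^2/\Gamma,\,2ad^2/\Gamma]$, and put

$$w=an+1,\qquad\sigma=\sqrt w,\qquad H=2nw,\qquad J=\lfloor\kappa ad\rfloor .$$

Then $d\le n$ and $w\le2an\le4(ad)^2/\Gamma$. Consequently $J\ge\kappa ad/2\ge24\sigma$.

*The network.* There are $\nu$ stages, indexed modulo $\nu$, where $\nu$ is chosen below. Stage $i$ has $J$ links with buffer size $n$ and capacity $F^\circ+1$, and $J$ bufferless links with capacity $F^\circ$. We consider symmetric trajectories. The buffered links of stage $i$ have price $P_i$ and backlog $b_i$, and its bufferless links have price $p^\circ-z_i$. The constants $F^\circ$ and $p^\circ$ are also chosen below. Each stage has three groups of $J$ sources.

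- A *coupling* source uses all $2J$ links of the stage. Its rate is $(F^\circ-F_i)/J$, where $F_i=[(\tilde P_i-z_i-H)/n]_0^{F^\circ}$ and $\tilde P_i$ is the value of $P_i$ that it observes.
- A *local* source uses the $J$ bufferless links. Its rate is $[z_i/n]_0^{F^\circ}/J$.
- The $j$th *driving* source uses the $J$ bufferless links of stage $i$ and the $j$th buffered link of stage $i+1$. Its rate is $x_i=[(Jz_i-P_{i+1})/(nJ^2)]_0^2$.

Each rate is a clipped linear function of the route price, with slope $-\rho=-1/(nJ^2)$ and minimum zero. It thus comes from a quadratic utility. Since $\bar L=2J$ and $\bar S=3J$,

$$\varepsilon=\frac6n\le\frac{24\Gamma}{(d+1)(1+ad)} .$$

All observations are current, except that $\tilde P_i$ is occasionally frozen for $d$ slots in Step 3. For now we ignore the caps $F^\circ$ and the constraint $z_i\le p^\circ$.

A buffered link has excess load $g_i=x_{i-1}-1-F_i\le1$, so $P_i$ rises by at most $w$ per slot. Also $\Delta z_i=F_i-z_i/n-Jx_i$, and $0\le Jx_i\le z_i/n$ when $z_i\ge0$. Hence a nonnegative $z_i$ stays nonnegative, and

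$$(1-2/n)\,z_i(t)+F_i(t)\le z_i(t+1)\le(1-1/n)\,z_i(t)+F_i(t).\tag{16}$$

Call stage $i$ *quiet* if $z_i\le nJ/2$. It is *ready* if it is quiet and $P_i=b_i=0$. It is *charged* if it is quiet and $w(d-1)<P_i-H\le wd$.

*Step 1: A charged stage eventually stays quiet.* Let $\Psi_0=wd+18n\sigma+nJ$ and $T_0=\lceil\Psi_0\rceil$. Suppose that a stage is charged and then uses current prices. We show that, whatever its neighbors do, $P-H$ and $z$ stay below $\Psi_0$, and the stage is quiet at all times after $T_0$ slots.

Omit the stage index, let primes denote the next slot, and put $Y=P-H+\sigma b$. If $F\ge\sigma+1$, then $g\le-\sigma$. The price floor is inactive because $P\ge nF+H$. Moreover, $\sigma(b-b')\ge\min\{\sigma b,w\}\ge ab$, so $Y'\le Y+g\le Y-1$. If $F<\sigma+1$, then $Y'\le z+n(\sigma+1)+w+\sigma n\le z+5n\sigma$. Thus

$$Y'\le\max\{Y-1,\ z+5n\sigma\},\qquad z'\le\max\{(1-1/n)z,\ (1-2/n)z+Y/n\}.$$

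If a number $\Psi\ge18n\sigma$ bounds $\max\{Y,3z/2\}$, these inequalities give $Y'\le\Psi-1$ and $3z'/2\le\Psi(1-1/(2n))\le\Psi-1$. The bound $\Psi_0$ holds initially. It therefore persists, and after $T_0$ slots we have $z\le12n\sigma\le nJ/2$.

*Step 2: Quiet stages become ready.* While stage $i-1$ is quiet, $x_{i-1}\le1/2$ and so $g_i\le-1/2$. The backlog $b_i$ vanishes within $2n$ slots, after which $P_i$ falls by at least $1/2$ per slot until it is zero. Suppose that stages $i-1$ and $i$ both stay quiet and $P_i\le H+\Psi_0$ throughout. Then stage $i$ is ready at all times after $T_1=2n+\lceil2(H+\Psi_0)\rceil$ slots.

*Step 3: A charged stage charges a ready successor.* Suppose that at time $t$ stage $i$ is charged and stage $i+1$ is ready, and let stage $i$ use current prices. Put $y=P_i-H$, so that $y(t)\ge and/2\ge2n$. While $y\ge0$ we have $F_i\le y/n$, and hence $y'\ge(1-1/n)y-1$. It follows that

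$$y(t+j)\ge y(t)/2-n/2\ge and/8\qquad\text{for }0\le j\le n/2 .$$

By (16), $z_i'\ge(1-3/n)z_i+y/n$. Since $(1-3/n)^j\ge1/2$ for $j\le n/6$, this gives $z_i(t+n/6)\ge and/96$. Using (16) again, with $(1-2/n)^{5n}\ge e^{-15}$, we get $z_i\ge3nJ$ on $[t+n/6,\,t+5n]$. On this interval $x_i=2$ whenever $P_{i+1}\le H+wd$, because $H+wd\le3nw\le nJ^2$.

Let $t^*$ be the last time before $P_{i+1}$ first exceeds $H$. Then $t^*\ge t+2n$, and $F_{i+1}=0$ on $[t,t^*]$. From time $t+n/6$ the excess load $g_{i+1}$ equals one. The buffer is therefore full by time $t+7n/6$, and from then on $P_{i+1}$ rises by exactly $w$ per slot. In particular, $t^*\le t+19n/6$.

Let the coupling sources of stage $i+1$ observe $P_{i+1}(t^*)$ in slots $t^*,\dots,t^*+d-1$. Then $F_{i+1}$ remains zero. Since $t^*+d\le t+5n$, we obtain $P_{i+1}(t^*+d)=P_{i+1}(t^*)+wd$. By (16), stage $i+1$ is quiet throughout $[t,t^*+d]$. It is therefore charged at time $t^*+d$.

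*Step 4: The wave never stops.* Take $\nu=T_0+T_1+2$. Start with $P_0=H+wd$ and all other variables $P_i,b_i,z_i$ equal to zero. We construct times $0=t_0<t_1<\cdots$ at which stages $0,1,\dots$ are charged, obtaining $t_{j+1}$ from $t_j$ by Step 3. It suffices to check that stage $j+1$ is ready at time $t_j$.

If $j+1<\nu$, that stage is still in its initial state, since its predecessor has been quiet throughout. Otherwise put $t'=t_{j+1-\nu}$, so that $t_{j-1}\ge t'+T_0+T_1$. By Steps 1 and 3, stages $j$ and $j+1$ are both quiet on $[t'+T_0,t_j]$. Step 2 shows that stage $j+1$ is ready.

Each $x_i$ thus equals $2$ infinitely often and is at most $1/2$ infinitely often. Along this trajectory, $F_i$ and $z_i$ never exceed $\Psi_0$. With $F^\circ=\Psi_0$ and $p^\circ=n\Psi_0+2nJ$, the ignored constraints are inactive. Every source also reaches its maximum rate at a nonnegative route price, so its utility is increasing. □

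Without delay and with small weights, the backlog term costs nothing in step size.

**Theorem 4.2:** *Assume (A1)–(A2), $d=0$ and $0<a_l\le1/2$. If $\gamma\rho\bar L\bar S<2$, then REM converges from every initial condition. The constant 2 cannot be increased, even for a single link with any prescribed finite buffer size.*

*Proof:* A convex function with a $\Lambda$-Lipschitz gradient satisfies [10, Theorem 2.1.5]

$$D(p')-D(p)\le\nabla D(p')\cdot(p'-p)-\frac1{2\Lambda}|\nabla D(p')-\nabla D(p)|^2 .$$

Put $\delta=\Delta b$ and $y=\hat g-A\delta$, so that $\Delta p(t)/\gamma=Ab(t+1)+y(t)$. Use the inequality with $\Lambda=\rho\bar L\bar S$, and complete the square in $\Delta g$. This gives

$$\frac{D(p(t+1))-D(p(t))}\gamma\le-g(t+1)\cdot Ab(t+1)-g(t)\cdot y(t)+\frac\varepsilon2|y(t)|^2 .$$

By (6), $-g_lb_l\le-\frac12\Delta(b_l^2)+g_l\delta_l-\frac12\delta_l^2$. Summing over time, we obtain $E(T)\le\sum_{t,l}\Phi_l(t)+O(\beta_T)$, where

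$$\Phi_l=-g_l(\hat g_l-2a_l\delta_l)-\tfrac12a_l\delta_l^2+\tfrac\varepsilon2y_l^2 .$$

Suppose that $\pi_l(t)\ge0$. Then $\delta_l,\hat g_l,g_l$ have a common sign and $|\delta_l|\le|\hat g_l|\le|g_l|$. Since $2a_l\le1$, the first term of $\Phi_l$ is at most $-\hat g_l(\hat g_l-2a_l\delta_l)=a_l^2\delta_l^2-y_l^2$. Therefore

$$\Phi_l\le-(1-\varepsilon/2)\,y_l^2\le-\tfrac14(1-\varepsilon/2)\,\hat g_l^{\,2}.$$

By Lemma 3.2, for each link either this holds for all large $t$, or both $|\Phi_l|$ and $\hat g_l^{\,2}$ are summable. Lemma 3.1 now gives convergence.

For sharpness, take one link with buffer size $B$ and weight $a$, and let $G>B$. Choose a linear demand whose excess load is $G$ at some price $p$ and $-(G+aB)$ at the price $p+\gamma G$. The states $(p,0)$ and $(p+\gamma G,B)$ form an orbit of period two. Here $\varepsilon=2+aB/G$, which tends to 2 as $G\to\infty$. □

Finally, we return to the dynamic optimization problem of [4]. Its reward per slot is the aggregate utility minus continuous backlog penalties that vanish at zero. The centralized policy found there clears the buffers in one slot and then earns $\sum_sU_s(x_s^*)$ per slot.

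By Theorem 3.1, the decentralized algorithm proposed in [4] converges whenever $\gamma\rho\bar L\bar S\le c_0$. With delays, it converges whenever $\gamma\rho\bar L\bar S\le c_0/(d+1)^2$. In both cases its reward per slot tends to that of the centralized policy. Since $b\to0$, every buffer of positive size also stops overflowing after finitely many slots. These are statements about the limit, and we do not claim that the transient is optimal for the discounted cost.

## V. Conclusions and Future Research

Under (A1)–(A2) and the step size condition (12), discrete-time REM reaches the optimal rates and clears all buffers in every network. This holds even when its dynamics are unstable while the buffers are busy. Over all networks, buffer sizes and time-varying delays, the largest safe normalized step size is of order $1/((d+1)(1+ad))$.

Several questions remain. The constants in Theorems 3.1 and 4.1 are far apart, and we do not know whether Theorem 4.2 extends to weights between $1/2$ and $1$. The counterexample uses time-varying delays and routes whose length grows with $ad$, so larger step sizes may be safe for constant delays or short routes. Our analysis also does not cover links that skip their internal updates, or the noise caused by random marking.
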